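# A short proof of Ishwaran's zero information theorem for mixtures of exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ishwaran (1999) proved that the structural parameter of a smooth mixture over a one-parameter exponential family cannot be estimated uniformly at the $\sqrt n$ rate, even when the mixing distribution is discrete with known atoms, provided that the atoms accumulate in the interior of the natural parameter space and the sufficient statistic is invertible. The original proof builds nearly least favorable paths of mixing distributions and expands the likelihood along them. We replace that construction by a brief separation argument, in which the likelihood is differentiated only with the mixing distribution held fixed. The theorem is obtained in full, and its assumption that the derivative of the density is continuous is not needed.

*Key words and phrases.* Semiparametric mixture, structural parameter, information, completeness, convexity.

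## 1. Introduction

This paper gives a short proof of the main result, Theorem 3, of Ishwaran (1999). The proof rests on the fact that the mixtures sharing a value of the structural parameter form a convex set. If such a set lies at some distance from the true distribution, then a single statistic detects all of its members at once. Completeness forces that statistic to tend weakly to zero as the parameter approaches its true value, and the loss of information follows.

The model is as follows. Let $\lambda$ be a $\sigma$-finite measure on $(\mathscr X,\mathscr B)$, let $\Theta\subseteq\mathbb R$, and consider probability densities

$$
f(x|\theta,y)=\exp\big(ys(x,\theta)+t(x,\theta)+b(\theta,y)\big),\qquad \theta\in\Theta,\ y\in\mathscr Y. \tag{1}
$$

Here $s(\cdot,\theta)$ and $t(\cdot,\theta)$ are real measurable functions, and the natural parameter space $\mathscr Y\subseteq\mathbb R$ is an interval that does not depend on $\theta$. The data are an independent sample from

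$$
f(x|\theta,G)=\int f(x|\theta,y)\,dG(y), \tag{2}
$$

where $G$ is an unknown discrete distribution. The goal is to estimate $\theta$.

EXAMPLE (Normal mean mixture). Let $X$ be $N(Y,\theta)$ given $Y\sim G$, so that $s(x,\theta)=x/\theta$. Suppose we are told that the atoms of $G$ are exactly $1,1/2,1/3,\dots$, and we are told each of their masses to within one percent. Theorem 3 below shows that the variance $\theta$ still cannot be estimated uniformly at the $\sqrt n$ rate.

**1.1. Earlier work.** Information in models like (2) was studied by Lindsay (1983) and van der Vaart (1988). The latter used completeness to identify the span of the scores for $G$. Ishwaran (1999) adapted that argument, and the same tangent space method is the textbook approach to mixtures [van der Vaart (1998), Chapter 25].

In Ishwaran's proof, one shows that a score operator has dense range and chooses a direction whose score nearly cancels the score for $\theta$. That direction is truncated and centered to produce a path $G_\tau$. The likelihood is then expanded with $\theta$ and $G$ moving together, three remainder terms are bounded, and the scores are shown to have mean zero. The proof below needs no operator, path, truncation or joint expansion.

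Several ingredients are inherited. The analytic continuation and Fourier step in Lemma 2 are the classical completeness argument, as used by Ishwaran following van der Vaart. We only shorten the integrability estimate that precedes them. The Cauchy–Schwarz bound in Lemma 1 also appears in Ishwaran's proof, and the passage from distances to rates is the two-point method of Le Cam (1973). All three are proved here.

The use of convexity in two-point bounds goes back at least to Donoho and Liu (1991). Closest in method are Polyanskiy and Wu (2021), who dualize the chi-square two-point bound for affine functionals of a mixing distribution. Our parameter is not such a functional, and we use convexity separately at each value of $\theta$. Functions with mean zero under every component of a mixture are the basis of the functional differencing of Bonhomme (2012). Argañaraz and Escanciano (2026) relate such moment conditions to effective information by tangent space methods. I know of no earlier proof of Ishwaran's theorem by separation.

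Section 2 proves the theorem from two lemmas, whose proofs are in the Appendix. Section 3 gives two examples.

## 2. Zero information

Fix $\theta_0\in\Theta$ and a discrete distribution $G_0$ on $\mathscr Y$. Its support $S$ is its set of atoms, and $p_y>0$ is the mass at $y\in S$. Let $P_0$ have density $f_0=f(\cdot|\theta_0,G_0)$, which is positive and a.e. finite. Write $P_0\phi$ for the expectation of $\phi$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P_0)$.

Fix any $0<\eta<1$, and let $\mathscr N=\mathscr N_\eta$ be the class of probability distributions $G$ with

$$
(1-\eta)G_0\le G\le(1+\eta)G_0 .
$$

This class is convex and symmetric about $G_0$, and each of its members has support $S$. Define

$$
L_{\tau,G}=\frac{f(\cdot|\theta_0+\tau,G)}{f_0},\qquad d(\tau)=\inf_{G\in\mathscr N}\|L_{\tau,G}-1\|. \tag{3}
$$

Thus $d(\tau)^2$ is the least chi-square divergence from $P_0$ compatible with a shift of $\tau$ in the structural parameter. Our aim is to show that $d(\tau)=o(|\tau|)$.

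We use the following smoothness condition.

CONDITION C1. There is an interval $I=[0,\delta]$ or $I=[-\delta,0]$, with $\delta>0$ and $\theta_0+I\subseteq\Theta$, and a function $M\in L^1(\lambda\otimes G_0)$ with this property. For almost all $(x,y)$ $[\lambda\otimes G_0]$, the map $\tau\mapsto f(x|\theta_0+\tau,y)$ is differentiable on $I$ (one-sidedly at the endpoints), and its derivative $\Delta$ satisfies

$$
\Delta(x,y,\theta_0+\tau)^2\le M(x,y)\,f(x|\theta_0,y),\qquad \tau\in I. \tag{4}
$$

This is Ishwaran's Condition C1 without the requirement that $\Delta$ be continuous in $\tau$. From now on $\tau$ ranges over $I$.

The first lemma concerns a fixed mixing distribution.

**LEMMA 1.** *Assume Condition* C1 *and fix $G\in\mathscr N$. Then each $L_{\tau,G}$ belongs to $L^2(P_0)$, and $(L_{\tau,G}-L_{0,G})/\tau$ converges in $L^2(P_0)$ as $\tau\to0$. In particular, $L_{\tau,G}\to L_{0,G}$ in $L^2(P_0)$.*

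The second concerns a fixed structural parameter.

**LEMMA 2.** *Suppose that $S$ has a limit point, not necessarily an atom, in the interior of $\mathscr Y$, and that $s(\cdot,\theta_0)$ is one-to-one with a measurable inverse. If $\phi\in L^2(P_0)$ and*

$$
\int\phi(x)f(x|\theta_0,y)\,d\lambda(x)=0\qquad\text{for all }y\in S, \tag{5}
$$

*then $\phi=0$ a.e.*

A rate of estimation in a class of distributions is understood to be uniform over the class, since the constant estimator $\theta_0$ is exact at $P_0$ itself. The theorem shows that uniformity already fails between $P_0$ and one sequence of nearby alternatives.

**THEOREM 3.** *Assume Condition* C1, *and let $S$ and $s(\cdot,\theta_0)$ be as in Lemma* 2.

(a) *As $\tau\to0$ in $I$, $d(\tau)=o(|\tau|)$.*

(b) *Given $C>0$, let $\theta_n=\theta_0\pm3C/\sqrt n$, with the sign chosen so that $\theta_n-\theta_0\in I$ for large $n$. There are mixtures $P_n$ with parameters $(\theta_n,G_n)$, $G_n\in\mathscr N$, such that every sequence of estimators $\hat\theta_n(X_1,\dots,X_n)$ satisfies*

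$$
\liminf_{n\to\infty}\Big[P_0^n\big\{\sqrt n\,|\hat\theta_n-\theta_0|>C\big\}+P_n^n\big\{\sqrt n\,|\hat\theta_n-\theta_n|>C\big\}\Big]\ge1. \tag{6}
$$

*Hence no estimator of $\theta$ has error $O_p(n^{-1/2})$ uniformly over the mixtures whose mixing distribution has the same support as $G_0$.*

PROOF. (a) Suppose instead that $d(\tau_j)\ge\varepsilon|\tau_j|$ for some $\varepsilon>0$ and some nonzero $\tau_j\to0$. The closure of $\{L_{\tau_j,G}-1:G\in\mathscr N\}$ in $L^2(P_0)$ is a convex set of functions with mean zero. By the projection theorem it has an element $u_j$ of least norm $d(\tau_j)$, and $\langle u_j,v\rangle\ge\|u_j\|^2$ for every $v$ in the set. Therefore the unit vector $\phi_j=u_j/\|u_j\|$ has mean zero and satisfies

$$
\langle\phi_j,\,L_{\tau_j,G}-1\rangle\ge\varepsilon|\tau_j|\qquad\text{for all }G\in\mathscr N. \tag{7}
$$

Pass to a subsequence along which $\phi_j$ converges weakly to some $\phi$, so that $P_0\phi=0$. Recall that then $\langle\phi_j,v_j\rangle\to\langle\phi,v\rangle$ whenever $v_j\to v$ in norm. We use (7) twice.

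First let $j\to\infty$ with $G$ fixed. Lemma 1 gives $\langle\phi,L_{0,G}-1\rangle\ge0$ for every $G\in\mathscr N$. Replacing $G$ by $2G_0-G\in\mathscr N$ reverses the sign, so equality holds. For $y\in S$, the distribution $G=G_0+\eta p_y(\delta_y-G_0)$ lies in $\mathscr N$, where $\delta_y$ is the point mass at $y$. Since $P_0\phi=0$, the equality for this $G$ is exactly (5). By Lemma 2, $\phi=0$.

Next take $G=G_0$ in (7) and divide by $|\tau_j|$. By Lemma 1, $(L_{\tau_j,G_0}-1)/\tau_j$ converges in norm to some $\rho$. Thus

$$
\varepsilon\le\Big|\Big\langle\phi_j,\frac{L_{\tau_j,G_0}-1}{\tau_j}\Big\rangle\Big|\longrightarrow|\langle\phi,\rho\rangle|=0,
$$

a contradiction.

(b) By (a), we can choose $G_n\in\mathscr N$ so that $L_n=dP_n/dP_0$ has $\|L_n-1\|^2=o(1/n)$. For any events $A_n$, the Cauchy–Schwarz inequality and independence give

$$
|P_n^nA_n-P_0^nA_n|^2\le P_0^n\Big(\prod_{i=1}^nL_n(X_i)-1\Big)^2=\big(1+\|L_n-1\|^2\big)^n-1\longrightarrow0.
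$$

Take $A_n=\{\sqrt n\,|\hat\theta_n-\theta_0|\le C\}$. On this event $\sqrt n\,|\hat\theta_n-\theta_n|\ge2C$, so the sum in (6) is at least $1-P_0^nA_n+P_n^nA_n$, which tends to one. □

REMARK. Although the proof constructs no path, it implies that one exists. Apply (a) with $\eta=1/k$ for $k\ge2$, and choose $r_k\downarrow0$ so that the corresponding $d(\tau)$ is less than $|\tau|/k$ when $0<|\tau|\le r_k$. For $r_{k+1}<|\tau|\le r_k$, pick $G_\tau\in\mathscr N_{1/k}$ with $\|L_{\tau,G_\tau}-1\|<|\tau|/k$. Then

$$
\sup_{y\in S}\Big|\frac{dG_\tau}{dG_0}(y)-1\Big|\to0,\qquad P_0(L_{\tau,G_\tau}-1)^2=o(\tau^2).
$$

This is a path of the kind described in displays (3)–(5) of Ishwaran (1999), and it serves for every $\varepsilon$ there at once.

## 3. Examples

Our hypotheses are implied by those of Ishwaran's theorem, so its applications need no new verification. We give one application, followed by an example in which the separating statistic survives. Both models are discussed in Ishwaran (1999).

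EXAMPLE (Normal mean mixture). The statistic $s(x,\theta_0)=x/\theta_0$ is invertible. With $u=x-y$, we have $\Delta(x,y,\theta)=(u^2-\theta)f(x|\theta,y)/(2\theta^2)$. For $\theta_0\le\theta\le3\theta_0/2$ this gives

$$
\frac{\Delta(x,y,\theta)^2}{f(x|\theta_0,y)}\le K(1+u^2)^2\exp\Big(-\frac{u^2}{6\theta_0}\Big),
$$

where $K$ depends only on $\theta_0$. The integral of the bound over $x$ is finite and free of $y$. Hence Theorem 3 applies to every discrete $G_0$ whose atoms have a finite limit point.

EXAMPLE (Normal scale mixture). Let $X$ be $N(\theta,1/Y)$ given $Y$, and let $S$ be a countably infinite subset of $[1,2]$. Condition C1 holds with $I=[0,1]$ and $M$ a multiple of $(1+|u|)^2\exp(4|u|-u^2/2)$, where now $u=x-\theta_0$. However, $s(x,\theta_0)=-(x-\theta_0)^2/2$ is not one-to-one, and the unit vector $\phi(x)=\operatorname{sign}(x-\theta_0)$ satisfies (5). Fix $a\in S$ and let $\Phi$ be the standard normal distribution function. For $\tau>0$ and $G\in\mathscr N$,

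$$
\|L_{\tau,G}-1\|\ge\langle\phi,L_{\tau,G}-1\rangle=\int\big(2\Phi(\tau\sqrt y)-1\big)\,dG(y)\ge(1-\eta)p_a\big(2\Phi(\tau\sqrt a)-1\big).
$$

Thus $d(\tau)/\tau$ stays bounded away from zero, and invertibility cannot be dropped from Theorem 3.

## APPENDIX

PROOF OF LEMMA 1. Put $m(x)=\int M(x,y)\,dG_0(y)$ and

$$
q_\tau(x,y)=\frac{f(x|\theta_0+\tau,y)-f(x|\theta_0,y)}{\tau}.
$$

For almost every $x$ and all $y\in S$, $q_\tau(x,y)$ converges as $\tau\to0$. By (4) and the mean value theorem, $|q_\tau(x,y)|\le\{M(x,y)f(x|\theta_0,y)\}^{1/2}$. By $G\le2G_0$ and the Cauchy–Schwarz inequality, the $G$-integral of this bound is at most $2\{m(x)f_0(x)\}^{1/2}$, which is finite a.e. Dominated convergence in $y$ now shows that

$$
\frac{L_{\tau,G}(x)-L_{0,G}(x)}{\tau}=\frac1{f_0(x)}\int q_\tau(x,y)\,dG(y)
$$

converges a.e. Its absolute value is at most $2(m/f_0)^{1/2}$, whose squared norm is $4\int m\,d\lambda<\infty$, so the convergence also holds in $L^2(P_0)$. Finally, $0\le L_{0,G}\le2$, and hence each $L_{\tau,G}$ is in $L^2(P_0)$. □

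PROOF OF LEMMA 2. Write $s=s(\cdot,\theta_0)$ and $t=t(\cdot,\theta_0)$, and let $y_0$ be the interior limit point. Choose an atom $a$ so close to $y_0$ that the open interval $J=\{y:2y-a\in\operatorname{int}\mathscr Y\}$ contains $y_0$. For $y\in J$,

$$
2|\phi|\,e^{ys+t}\le\phi^2e^{as+t}+e^{(2y-a)s+t}.
$$

The first term on the right is $\lambda$-integrable because $p_af(\cdot|\theta_0,a)\le f_0$, and the second because $2y-a\in\mathscr Y$. Hence

$$
g(z)=\int\phi\,e^{zs+t}\,d\lambda
$$

is defined on the strip $\Re z\in J$. On any closed substrip, the integrand is dominated by the sum of its absolute values on the two edges. So $g$ is continuous, and it is analytic by the theorems of Fubini and Morera. By (5), $g$ vanishes on $S\cap J$, which accumulates at $y_0$. Therefore $g\equiv0$.

Now $\omega\mapsto g(y_0+i\omega)$ is the Fourier transform of the image under $s$ of the finite signed measure $\phi\,e^{y_0s+t}\,d\lambda$. By uniqueness of Fourier transforms,

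$$
\int_{\{s\in B\}}\phi\,e^{y_0s+t}\,d\lambda=0\qquad\text{for every Borel set }B\subseteq\mathbb R.
$$

Since $s$ has a measurable inverse, both $\{\phi>0\}$ and $\{\phi<0\}$ have the form $\{s\in B\}$. Both are therefore $\lambda$-null. □
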